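# Ranking Sets of Labels: Polynomial-Time Learning of Separable Correspondences from Small, Instance-Dependent Candidate Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of ambiguous supervision when the wrong candidates depend on the input in an unknown way. Suppose that each sentence has one correct record, and that a threshold on a linear score separates it from all other records. Suppose also that it is shown among at most $k$ candidates, and that, given the sentence, each wrong record is a candidate with probability at most $\rho<1/k$. For fixed $k$, we learn the correspondence to any accuracy in time polynomial in the problem size and in $1/(1-k\rho)$. No margin, input distribution or model of the wrong candidates is assumed. The method ranks sets of labels, which turns the ambiguous problem into a noise-free linear one. It extends to adversarial sequences of sentences, and to candidates that are lost independently at a common rate. A statistical query lower bound shows that, in that model, the exponent of the dimension must grow linearly with $k$.

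## 1. Introduction

Text that accompanies a stream of events is cheap to collect. A commentary can be paired with the last few actions of a game, or a caption with the faces in a picture. The resulting supervision is ambiguous, because each input comes with several candidate labels. Moreover, the wrong candidates are far from random: they come from the same situation as the input, and depend on it in ways that nobody has modeled.

Bordes et al. (2010) ask for systems that learn efficiently from such data. Their answer is to rank the candidates above random labels. They prove that if the supervision is *coherent*, a ranker that is nearly Bayes-optimal for this proxy is also nearly optimal for the gold alignments. This does not give an efficient learner. The Bayes ranker of the proxy must also order the wrong labels by frequency, and a linear model that fits the gold alignments perfectly may be unable to do so. Empirical risk minimization needs few examples (Liu & Dietterich, 2014), but its loss is not convex. For the neighboring problem of instance-dependent label noise, efficient learning to arbitrary accuracy is impossible under lattice assumptions (Diakonikolas et al., 2022).

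We show that instance-dependent ambiguity can be overcome efficiently. Assume that a threshold on a linear score in dimension $d$ isolates the correct label, and that this label is always a candidate. Assume also that, for any input and any $k$ wrong labels, with probability at least $\alpha$ the candidate set avoids these labels and has at most $k$ elements. Then one convex program, solved on $n$ examples, predicts the correct label with expected error at most

$$\frac{\binom{d+k}{k}}{\alpha\,(n+1)}.$$

For fixed $k$ the program has polynomial size. To our knowledge, this is the first distribution-free polynomial-time guarantee for linear models with instance-dependent wrong candidates.

Two observations give the result. First, exactly one candidate has a positive score, so the sign of the *product* of the candidates' scores is known, although no individual sign is. Second, a classifier of *sets* of labels that agrees with these known signs reveals the correct label: it is the only label common to all the sets that the classifier accepts.

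Section 2 states the assumptions and shows that ranking single labels can fail under them. Section 3 defines a proxy risk on sets and proves that it transfers. Section 4 gives the algorithms and discusses earlier work. Section 5 proves the lower bound.

## 2. Correspondences and Ambiguous Supervision

### 2.1. Data and Target Tasks

Let $\mathcal X$ be a space of sentences, $\mathcal Y=\{1,\dots,L\}$ a set of $L\ge2$ records (the labels), and $\phi:\mathcal X\times\mathcal Y\to\mathbb R^d$ a known feature map. Each sentence $x$ has one target $z(x)\in\mathcal Y$. A *scenario* is a pair $(X,Y)$, where $Y\subseteq\mathcal Y$ is the candidate set. Training scenarios are i.i.d., except in Section 4.3. Targets are never observed.

The error of a predictor $\hat z$ is $\operatorname{err}(\hat z)=\mathbb P(\hat z(X)\ne z(X))$. For a label scoring function $h$, $\operatorname{err}(h)$ is the probability that $z(X)$ is not scored strictly above every other label. It bounds both the Full Ranking and the Candidate Set Ranking risks of Bordes et al. (2010).

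Statements about running time assume *$B$-bit features*, meaning integer coordinates of absolute value at most $2^B$. In the i.i.d. setting, conditions on $x$ need only hold almost surely.

### 2.2. Categories of Supervision

We say that the data is

- **separable** if there is $w\in\mathbb R^d$ such that, for all $x$ and all $i\neq z(x)$,
$$\langle w,\phi(x,z(x))\rangle>0>\langle w,\phi(x,i)\rangle;\tag{1}$$
- **complete** if $z(X)\in Y$ almost surely.

Condition (1) is one-versus-all separability, called strong separability by Beygelzimer et al. (2019), here with no margin. It is more demanding than asking the target to have the highest score. It holds, for example, when the target is the only record with no field contradicted by a word of the sentence. The score "one half minus the number of contradictions" is then linear in the word–field features of Bordes et al., with a constant feature added.

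**Definition 1 (Coherence of order $k$)** *Let $k\ge2$ and $\alpha>0$. The supervision is $(k,\alpha)$-coherent if, for every $x$ and every $T\subseteq\mathcal Y\setminus\{z(x)\}$ with $|T|\le k$,*

$$\mathbb P\big(|Y|\le k\ \text{ and }\ Y\cap T=\emptyset\ \big|\ X=x\big)\ge\alpha.\tag{2}$$

For complete data with $|Y|\le k$, the coherence of Bordes et al. is condition (2) for single labels. We require it for sets of $k$ labels.

The *ambiguity degree* (Cour et al., 2011) is
$$\rho=\sup_{x,\ i\ne z(x)}\mathbb P(i\in Y\mid X=x).$$
If $|Y|\le k$ and $\rho<1/k$, the union bound gives (2) with $\alpha=1-k\rho$. Definition 1 is more general. It is enough that, for each sentence, a fraction $\sigma$ of the scenarios be of this kind, and then $\alpha=\sigma(1-k\rho)$. The other candidate sets can be arbitrarily large, and the overall ambiguity degree can be close to 1.

### 2.3. Ranking Single Labels

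The Ambiguous Label Ranking Risk of Bordes et al. is proportional to the expected number of pairs $(i,j)$, with $i\in Y$ and $j\ne i$, in which $i$ is scored below $j$. We count ties as one half. Their algorithm, ARank, minimizes a regularized hinge relaxation of this risk over linear scores.

**Proposition 1** *There is separable and complete data, with $|Y|=3$ and arbitrarily small $\rho$, on which every linear minimizer of this risk ranks the target last. The same holds for the population version of the hinge objective.*

**Proof** Take one sentence, $d=1$ and $L=3m+1$. The target has feature $1$, a pool of $m\geq 2$ labels have feature $-4$, and the other $2m$ labels have feature $-1$. The set $Y$ holds the target and two distinct random labels of the pool, so $\rho=2/m$.

The pair count is $5m+1$ for $w>0$, $9m/2$ for $w=0$, and $4m-1$ for $w<0$. Minimizers are therefore negative, and they rank the target last.

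The hinge objective is convex. Its derivative at $0$ is a positive multiple of the mean feature over $\mathcal Y$ minus the mean feature over $Y$. This difference is $\frac{1-6m}{3m+1}+\frac73>0$, so the minimizer is again negative. □

This is consistent with the transfer theorem of Bordes et al., since no linear score is Bayes-optimal for their proxy on this data.

## 3. Transfer of Performance

### 3.1. A Risk on Sets for Training

Let $\mathcal S$ be the family of nonempty sets of at most $k$ labels, so that $|\mathcal S|\le L^k$. A *set scoring function* is a map $F:\mathcal X\times\mathcal S\to\mathbb R$. We ask it to score the candidate set above zero, and every set disjoint from it below zero.

Formally, $F$ *violates* a scenario $(x,y)$ if $y\in\mathcal S$ and

$$F(x,y)\le0\quad\text{or}\quad F(x,T)\ge0\ \text{ for some }T\in\mathcal S\text{ with }T\cap y=\emptyset.$$

The *Set Ranking Risk* $\mathcal R^{\rm Set}(F)$ is the probability that $F$ violates $(X,Y)$. It does not involve the targets.

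To predict, form the family $G_F(x)=\{T\in\mathcal S:F(x,T)>0\}$. If it is nonempty and its members have exactly one label in common, let $\hat z_F(x)$ be that label. Otherwise let $\hat z_F(x)=1$.

### 3.2. Coherence of Order $k$ and Task-Transfer

**Theorem 2 (Transfer from sets to labels)** *Let the supervision be $(k,\alpha)$-coherent, and let $F$ be any set scoring function. If $\hat z_F(x)\ne z(x)$, then, given $X=x$, $F$ violates $(X,Y)$ with probability at least $\alpha$. Consequently,*
$$\operatorname{err}(\hat z_F)\le\mathcal R^{\rm Set}(F)/\alpha.$$

**Proof** If $\hat z_F(x)\ne z(x)$, one of three cases occurs.

1. The family $G_F(x)$ is empty. Then every $Y\in\mathcal S$ gives a violation. Apply (2) with $T=\emptyset$.
2. Some $T\in G_F(x)$ does not contain $z(x)$. Then every $Y\in\mathcal S$ disjoint from $T$ gives a violation. Apply (2) to $T$.
3. All members of $G_F(x)$ contain some label $j\ne z(x)$. Then every $Y\in\mathcal S$ without $j$ has $F(x,Y)\le0$. Apply (2) to $\{j\}$.

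Here $|Y|\le k$ means $Y\in\mathcal S$, as we apply the theorem only to complete data, whose candidate sets are nonempty. Averaging over $x$ gives the inequality. □

The value $1/k$ is the exact limit of this proxy whenever a projective plane with $k$ points per line exists (for $k=2$, take a triangle). Let the labels be its points, and let $Y$ be a uniformly random line through the target. Then $\rho=1/k$. Any two lines meet, so the function equal to $1$ on lines and $-1$ elsewhere has zero risk, whatever the target is.

## 4. Learning in Polynomial Time

### 4.1. Feature Representation

For $T\in\mathcal S$, consider the polynomial in $u\in\mathbb R^d$
$$P_{x,T}(u)=-\prod_{i\in T}\big(-\langle u,\phi(x,i)\rangle\big).$$
Let $\Phi(x,T)\in\mathbb R^N$ be its vector of coefficients on the monomials of degree $1$ to $k$, where
$$N=\binom{d+k}{k}-1<(d+1)^k.$$
For $W\in\mathbb R^N$, write $F_W(x,T)=\langle W,\Phi(x,T)\rangle$ and $\hat z_W=\hat z_{F_W}$.

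The *constraints* of a scenario $(x,y)$ with $y\in\mathcal S$ are the vector $\Phi(x,y)$ and the vectors $-\Phi(x,T)$ for $T\in\mathcal S$ disjoint from $y$. Other scenarios have no constraints. Thus $F_W$ violates a scenario exactly when $\langle W,v\rangle\le0$ for one of its constraints $v$.

**Lemma 3** *On separable data, there is $W^*$ such that $\langle W^*,v\rangle>0$ for every constraint $v$ of every scenario $(x,y)$ with $z(x)\in y$. For $B$-bit features, this holds at every point of a ball $K$ of radius at least $2^{-\mathrm{poly}(N,B)}$, lying within distance $2^{\mathrm{poly}(N,B)}$ of the origin.*

**Proof** Let $W^*$ list the values of the monomials at the vector $w$ of (1). Then $\langle W^*,\Phi(x,T)\rangle=P_{x,T}(w)$. If $z(x)\notin T$, every factor of the product is positive, so $P_{x,T}(w)<0$. If $z(x)\in T$, exactly one factor is negative, so $P_{x,T}(w)>0$. The set $y$ contains the target and the sets disjoint from $y$ do not, which proves the first claim.

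For $B$-bit features, (1) consists of finitely many distinct inequalities. After scaling $w$, all scores have absolute value at least 1. This scaled system has a solution of norm $2^{\mathrm{poly}(d,B)}$ (Schrijver, 1986, Chapter 10), from which we build $W^*$. Every constraint then satisfies $\langle W^*,v\rangle\ge1$ and $\|v\|\le(d2^B)^k$. Take for $K$ the ball of radius $\frac12(d2^B)^{-k}$ around $W^*$. □

### 4.2. Learning Model

Given $n$ scenarios, we solve the hard-margin program

$$\min_W\ \|W\|^2\quad\text{subject to}\quad\langle W,v\rangle\ge1\ \text{ for all constraints $v$ of all training scenarios.}\tag{3}$$

**Theorem 4 (Efficient learning)** *Let the data be separable, complete and $(k,\alpha)$-coherent.*

*(a) Program (3) is feasible, and its solution satisfies*
$$\mathbb E\operatorname{err}(\hat z_W)\le\frac{N}{\alpha(n+1)}.$$

*(b) From $O(dN/(\alpha\varepsilon^2))$ scenarios, one can compute a linear scoring function $h_i(x)=\langle\hat w,\phi(x,i)\rangle$ in the original features with $\mathbb E\operatorname{err}(h)\le\varepsilon$.*

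*For $B$-bit features, training and prediction take time polynomial in the number of scenarios, $N$, $L^k$ and $B$.*

**Proof** (a) By Lemma 3, a large multiple of $W^*$ is feasible. The solution is unique by strict convexity.

We use the leave-one-out argument for support vector machines (Vapnik, 1998). Draw $n+1$ scenarios and let $W^+$ solve (3) on all of them. By the optimality conditions, $W^+$ is a nonnegative combination of active constraints. By Carathéodory's theorem for cones, at most $N$ of them suffice, and these come from at most $N$ scenarios.

Remove any other scenario. The optimality conditions still hold at $W^+$, so the solution is unchanged, and it does not violate the removed scenario. Hence at most $N$ scenarios are violated by the solution computed without them. By exchangeability,
$$\mathbb E\,\mathcal R^{\rm Set}(F_W)\le N/(n+1),$$
and Theorem 2 gives (a).

(b) Let $m=\lceil2d/\varepsilon\rceil$ and $n=\lceil2mN/(\alpha\varepsilon)\rceil$. Label $m$ fresh sentences with $\hat z_W$. By (a) and the union bound, *all* of these labels are correct with probability at least $1-\varepsilon/2$.

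Let $\hat w$ be the vector of least norm that, on these sentences, scores the assigned label at least $1$ and every other label at most $-1$. Set $\hat w=0$ if there is none. When all the labels are correct, $\hat w$ is the solution computed from gold alignments. The argument of (a), in dimension $d$, bounds the expected error of that solution by $d/(m+1)\le\varepsilon/2$. The two bounds add up to $\varepsilon$.

Both programs are convex quadratic programs with at most $L^k$ constraints per scenario and coefficients of polynomial length. They are solvable in polynomial time (Kozlov et al., 1980). Computing $\hat z_W(x)$ takes at most $L^k$ evaluations of $F_W$. □

The sample size does not depend on the number of labels, and program (3) does not need to know $\alpha$.

### 4.3. Dependent Scenarios

Consecutive scenarios of a game are not independent. To drop independence, we use the shallow-cut ellipsoid method (Grötschel et al., 1988, Section 3.3) in the following form.

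The method maintains an ellipsoid $\{c+A\xi:\|\xi\|\le1\}$ containing the ball $K$ of Lemma 3. A *cut* is a unit vector $e$ such that $\langle\xi,e\rangle\ge-1/(N+1)$ whenever $c+A\xi\in K$. Given a cut, the method computes the next ellipsoid in polynomial time. Since the volume shrinks at each step, at most $M=\mathrm{poly}(N,B)$ cuts can be made. Our cuts satisfy the stronger bound $-1/(10N)$, which leaves room for rounding.

**Theorem 5** *Assume (1) and $B$-bit features. At each round, an adversary who sees the past chooses a sentence $x_t$ and a law for $Y_t$ that is complete and satisfies (2). The learner predicts $z(x_t)$, and then $Y_t$ is drawn and shown. There is a learner, using time $\mathrm{poly}(N,L^k,B)$ per round, whose expected total number of wrong predictions is at most $\mathrm{poly}(N,B)/\alpha$.*

**Proof** Predict with $\hat z_c$, where $c$ is the current center. Suppose that $F_c$ violates $(x_t,Y_t)$, through a constraint $v$ with $\langle c,v\rangle\le0$. For $W=c+A\xi\in K$, Lemma 3 gives

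$$\langle\xi,A^\top v\rangle=\langle W,v\rangle-\langle c,v\rangle>0.\tag{4}$$

So $A^\top v/\|A^\top v\|$ is a cut, and we apply it. By Theorem 2, a round with a wrong prediction produces a cut with conditional probability at least $\alpha$. Hence $\alpha$ times the expected number of wrong predictions is at most $M$. □

### 4.4. Incomplete Supervision

Bordes et al. stress that the correct record may be missing. Coherence alone cannot make that case tractable. Take two labels, $\phi(x,\pm)=\pm x$, and a single candidate that is wrong with probability at most $\eta<1/2$. This is learning a halfspace with Massart noise, which cannot be done to arbitrary accuracy in polynomial time if Learning with Errors is subexponentially hard (Diakonikolas et al., 2022). We can, however, tolerate records that are lost at random.

**Theorem 6** *Let $(X,Y^\circ)$ be separable, complete and $(k,\alpha)$-coherent, with $|Y^\circ|\le k$ and $B$-bit features. The learner sees only $(X,Y)$, where $Y$ keeps each element of $Y^\circ$ independently with the same unknown probability $p\ge p_0$. Given $k,\alpha,B$ and $p_0$, it can output $\hat z$ with $\operatorname{err}(\hat z)\le\varepsilon$ with probability at least $1-\delta$. The time and sample size are polynomial in $N$, $L^k$, $B$, $(2/p_0)^k$, $1/\alpha$, $1/\varepsilon$ and $\log(1/\delta)$.*

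**Proof** Put $\varepsilon'=\alpha\varepsilon/2$, $\theta=\alpha\varepsilon'/N$ and $\eta=\theta/(20N)$. The risk $\mathcal R^{\rm Set}$ refers to $(X,Y^\circ)$.

*Cuts from averages.* Fix the current ellipsoid. For a scenario $(x,y)$, let $u(x,y)=A^\top v/\|A^\top v\|$, where $v$ is its first constraint with $\langle c,v\rangle\le0$. Let $u(x,y)=0$ if there is none. With $u=u(X,Y^\circ)$, define the $2N$ vectors
$$g_{j,\pm}=\mathbb E[(1\pm u_j)\,u].$$
The weights $1\pm u_j$ are nonnegative, so (4) gives $\langle\xi,g_{j,\pm}\rangle\ge0$ whenever $c+A\xi\in K$.

The $j$-th coordinate of $g_{j,+}-g_{j,-}$ is $2\,\mathbb Eu_j^2$, and $\sum_j\mathbb Eu_j^2=\mathcal R^{\rm Set}(F_c)$. Therefore
$$\max_{j,\pm}\|g_{j,\pm}\|\ge\mathcal R^{\rm Set}(F_c)/N.$$

Suppose that each of these vectors is estimated to within $\eta$, and let $\hat g$ be the longest estimate.

- If $\|\hat g\|\le\theta/2$, we stop. Then $\mathcal R^{\rm Set}(F_c)\le N\theta=\alpha\varepsilon'$, so $\operatorname{err}(\hat z_c)\le\varepsilon'$ by Theorem 2.
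- Otherwise $\langle\xi,\hat g/\|\hat g\|\rangle\ge-2\eta/\theta=-1/(10N)$ on $K$, and we have a cut.

The procedure thus stops after at most $M$ cuts.

*Averages from incomplete data.* For a function $f(x,y)$ and a real number $r$, let
$$(D_rf)(x,y)=\sum_{S\subseteq y}r^{|S|}(1-r)^{|y|-|S|}f(x,S).$$
For $r\in[0,1]$, this is the mean of $f$ after keeping each element with probability $r$. Hence $D_rD_{r'}=D_{rr'}$ on $[0,1]^2$. Both sides are polynomials in $(r,r')$, so the identity holds for all reals. For a guess $p'\in[p,1]$, we get
$$\mathbb E\,(D_{1/p'}f)(X,Y)=\mathbb E\,(D_{p/p'}f)(X,Y^\circ).$$

Let $f$ be a coordinate of $(1\pm u_j)u$, so that $|f|\le2$. The right-hand side is within $4k(1-p/p')$ of $\mathbb Ef(X,Y^\circ)$. This bias is at most $\eta/(2\sqrt N)$ if $1-p/p'\le\eta'$, where $\eta'=\eta/(8k\sqrt N)$. Also $|D_{1/p'}f|\le2(2/p_0)^k$. By Hoeffding's inequality, polynomially many fresh scenarios per step give all the required estimates, with probability at least $1-\delta/2$.

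*The unknown rate.* Run the procedure for every guess $p'=(1-\eta')^t\ge p_0$, $t=0,1,\dots$, allowing each run at most $M$ cuts and keeping its last center. The smallest guess that is at least $p$ returns a predictor of error at most $\varepsilon'$. For any predictor, completeness and (2) give
$$p\,(1-\operatorname{err}(\hat z))\le\mathbb P(\hat z(X)\in Y)\le p\,(1-\alpha\operatorname{err}(\hat z)).$$
On fresh scenarios, estimate the middle term for all runs to within $p_0\varepsilon'/2$, with probability at least $1-\delta/2$. Keep the run with the largest estimate. Its true value is at least $p(1-2\varepsilon')$, so its error is at most $2\varepsilon'/\alpha=\varepsilon$. □

### 4.5. Other Models

Theorem 2 does not use linearity, and it gives a general reduction to noise-free binary classification. A *duel* is a triple $(x,S,T)$, where $S,T\in\mathcal S$ are disjoint and one of them contains $z(x)$. Its label says which one.

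**Proposition 7** *Let the data be complete and $(k,\alpha)$-coherent. One can generate correctly labeled i.i.d. duels, using at most $L^k/\alpha$ scenarios per duel on average. Any classifier with error $e$ on these duels yields a predictor with error at most $2L^ke/\alpha$, which calls the classifier $O(L^{2k})$ times per sentence.*

**Proof** Draw a scenario and a uniform $T\in\mathcal S$, until $|Y|\le k$ and $T\cap Y=\emptyset$. Output $X$ with $Y$ and $T$ in random order, and declare $Y$ the winner. By (2), each trial succeeds with probability at least $\alpha/|\mathcal S|$.

Let $F(x,S)=1$ if the classifier makes $S$ win against every disjoint $T\in\mathcal S$, in both orders. Let $F(x,S)=-1$ otherwise. If $F(x,y)=1$, every set disjoint from $y$ loses a duel, so there is no violation. A violation therefore requires an error on one of the at most $2|\mathcal S|$ duels of the scenario. This gives $\mathcal R^{\rm Set}(F)\le2|\mathcal S|e$, and Theorem 2 concludes. □

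For example, replace (1) by the weaker condition that the target has the strictly highest linear score. The label of a duel is then a Boolean function of $k^2$ halfspaces in $\mathbb R^{2kd}$. Alman et al. (2026, Theorem 18) PAC learn functions of a fixed number of halfspaces in $\mathbb R^m$, under any distribution, in time polynomial in $2^{\tilde O(\sqrt m)}$ and the inverse accuracy. For fixed $k$, this model is thus learnable in time $2^{\tilde O(\sqrt d)}\,\mathrm{poly}(L,1/\alpha,1/\varepsilon)$.

**Related Work** Cour et al. (2011), Liu & Dietterich (2014) and Cabannes et al. (2020) give statistical guarantees for instance-dependent candidate sets. They need less coherence than we do, but give no distribution-free polynomial-time learner for linear models. Xu et al. (2021) propose a variational method for this setting. The guarantees of Feng et al. (2020) and the efficient reduction of Fotakis et al. (2021) require the candidates to be independent of the input given the target.

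Separability alone does not make weak supervision easy. Diakonikolas et al. (2025b) prove a superpolynomial statistical query lower bound for three classes with known random label noise, and their instances are one-versus-all separable.

Several of our tools are borrowed. Linearizing a product over the possible values of a hidden label is the idea of Arora & Ge (2011), who apply it to equations. That a product of linear forms computes a parity of halfspaces is classical (see Klivans et al., 2004), and Saket (2021) uses it for bags of two examples. Online learning with ellipsoids is due to Maass & Turán (1994). Learning halfspaces from averages without a margin is due to Blum et al. (1998) and Dunagan & Vempala (2008). Inverting a known corruption is standard (van Rooyen & Williamson, 2018). The new step is Theorem 2, which recovers the target from *any* good solution of the linearized problem, even one that corresponds to no vector $w$.

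## 5. The Cost of Large Candidate Sets

A *statistical query* algorithm (Kearns, 1998) submits functions $q(x,y)\in[-1,1]$ and receives $\mathbb Eq(X,Y)$ up to an error $\tau$, the tolerance. Answering such a query from data takes about $\tau^{-2}$ scenarios. On complete data, the procedure of Theorem 6 is of this kind, with $1/\tau=\mathrm{poly}(N,1/\alpha,1/\varepsilon)$. We now show that a dependence $d^{\Omega(k)}$ is unavoidable in this model.

Diakonikolas et al. (2025a, Appendix E) prove such a bound when the candidate set contains all labels but one, so that $\rho$ is close to 1. We follow their use of a hidden plane, but we need candidate sets with small $\rho$. We obtain them from the level sets of Blaschke products, which underlie the measures of Clark (1972).

### 5.1. Candidate Sets on the Circle

Cut the unit circle into $L$ equal arcs, which we identify with the labels.

**Lemma 8** *Let $k\ge2$ and $L\ge10(k+2)^2$. To each point $\zeta$ of the circle one can associate a random set $Y$ of at most $k$ arcs such that:*

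*(i) $Y$ contains the arc of $\zeta$;*

*(ii) every other arc belongs to $Y$ with probability at most $6(k+2)/\sqrt L$;*

*(iii) for every set $S$ of arcs, the function $p_S(\zeta)=\mathbb P(Y=S\mid\zeta)$ has no Fourier frequency $t$ with $0<|t|<k-1$.*

**Proof** Write $\kappa=k+2$. Draw $a$ uniformly on the circle $|a|=1/2$, and let
$$b_a(\xi)=\xi^{k-1}\frac{\xi-a}{1-\bar a\xi}.$$
This map winds the unit circle $k$ times around itself, with angular speed
$$k-1+\frac{1-|a|^2}{|\xi-a|^2}\in(0,\kappa].$$
Let $Y$ be the set of arcs containing the $k$ solutions of $b_a(\xi)=b_a(\zeta)$. Property (i) is immediate.

(iii) For $s\ge1$, the function $b_a^s$ is analytic on the closed disc and vanishes to order at least $k-1$ at the origin. Its frequencies are therefore at least $k-1$, and those of its conjugate $b_a^{-s}$ are at most $-(k-1)$. In particular these functions have mean zero, so $b_a$ preserves the uniform measure, and composition with $b_a$ is an isometry of $L^2$.

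For fixed $a$, the indicator of $Y=S$ is a bounded function of $b_a(\zeta)$. Expanding that function in a Fourier series shows that the indicator has no frequency with $0<|t|<k-1$. Averaging over $a$ gives (iii).

(ii) Fix $\zeta$ and another arc, with midpoint $\xi=\zeta e^{\mathrm iu}$. Suppose that this arc is in $Y$. Distinct solutions are at angular distance at least $2\pi/\kappa$, and a solution other than $\zeta$ is within $\pi/L$ of $\xi$. Hence
$$|\sin(u/2)|\ge1/\kappa\qquad\text{and}\qquad|b_a(\xi)-b_a(\zeta)|\le\pi\kappa/L.$$

Write $a=\frac12\zeta e^{\mathrm i\psi}$, with $\psi$ uniform, and put $v=(k-1)u/2$. Reducing to a common denominator gives
$$|b_a(\xi)-b_a(\zeta)|=\frac{2|Q|}{|1-\bar a\xi|\,|1-\bar a\zeta|},$$
where
$$Q=\tfrac54\sin v\cos\tfrac u2+\tfrac34\cos v\sin\tfrac u2-\sin v\,\cos\big(\psi-\tfrac u2\big).$$
The denominator is at most $9/4$, so $|Q|\le4\kappa/L\le0.4/\kappa$.

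If $|\sin v|\le1/(8\kappa)$, then $|Q|\ge(0.74-9/32)/\kappa>0.4/\kappa$, which is a contradiction. So $|\sin v|>1/(8\kappa)$. Then $\cos(\psi-u/2)$ must lie in an interval of length at most $64\kappa^2/L$ that does not depend on $\psi$.

The cosine of a uniform angle falls in an interval of length $\ell\le2$ with probability at most $\arccos(1-\ell)/\pi\le\sqrt{\ell/2}$, and the last bound is trivial for $\ell>2$. This gives a probability of at most $\sqrt{32}\,\kappa/\sqrt L$. □

### 5.2. Lower Bound

**Theorem 9** *Fix $k\ge2$, $L\ge144k^2(k+2)^2$ and $c\in(0,1)$. For $m$ large enough and $d=3m^2$, there is a family of separable and complete distributions, with real features, $|Y|\le k$ and $\rho\le1/(2k)$, that has the following property. Take any algorithm making at most $2^{d^{c/5}}$ statistical queries of tolerance at least*
$$\tau=d^{-(1-c)(k-1)/4}.$$
*For some member of the family and some valid answers, its output is correct with probability at most $7(k+2)/\sqrt L$.*

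**Proof** *The distributions.* Let $X\sim\mathcal N(0,I_m)$, and let $U$ be a $2\times m$ matrix with orthonormal rows. View $UX$ as a complex number $\omega$, and put $\zeta=\omega^2/|\omega|^2$. The target is the arc of $\zeta$, and $Y$ is drawn as in Lemma 8. Call this law $\mathbb P_U$. It is complete, and $\rho\le6(k+2)/\sqrt L\le1/(2k)$.

If arc $j$ has midpoint $e^{\mathrm i\theta_j}$, the score
$$\operatorname{Re}(\omega^2e^{-\mathrm i\theta_j})-|\omega|^2\cos(\pi/L)$$
is almost surely positive for the target and negative for every other label. It is linear in $\phi(x,j)=(\cos\theta_j,\sin\theta_j,1)\otimes x\otimes x\in\mathbb R^d$. So the data is separable.

*Correlations.* Let $\pi_S=\mathbb P_U(Y=S)$, which does not depend on $U$. Let $\mathbb P_0$ be the law under which $X\sim\mathcal N(0,I_m)$ and $Y\sim\pi$ are independent. Put $\Delta_U=d\mathbb P_U/d\mathbb P_0-1$.

By Lemma 8(iii), as a function of $\arg\omega$, $f_S=p_S-\pi_S$ has only frequencies of absolute value at least $2k-2$. It is therefore orthogonal, under the Gaussian measure on the plane, to all polynomials of degree less than $2k-2$. For such a function, the Hermite expansion gives
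$$|\mathbb E f_S(UX)f_S(VX)|\le\|UV^\top\|^{2k-2}\,\mathbb Ef_S^2$$
(Diakonikolas et al., 2021, Section 2). Also $\mathbb Ef_S^2\le\pi_S$, because $0\le p_S\le1$. Dividing by $\pi_S$ and summing over the at most $L^k$ sets with $\pi_S>0$, we obtain

$$|\mathbb E_0\,\Delta_U\Delta_V|\le L^k\|UV^\top\|^{2k-2}.\tag{5}$$

For independent uniform $U$ and $V$, each entry of $UV^\top$ exceeds $\frac12m^{c/4-1/2}$ in absolute value with probability at most $2\exp(-m^{c/2}/8)$. By the union bound, there is a family $\mathcal U$ of $\lfloor\exp(m^{c/2}/20)\rfloor$ matrices with $\|UV^\top\|\le m^{c/4-1/2}$ for all $U\ne V$. For such pairs, (5) is at most $L^km^{-(1-c/2)(k-1)}$, which is $o(\tau^2)$.

*Queries.* We finish with the usual counting argument (Feldman et al., 2017). For a query $q$, let $J$ be the set of $U\in\mathcal U$ with $|\mathbb E_Uq-\mathbb E_0q|>\tau$, and let $\sigma_U$ be the sign of this difference. By Cauchy–Schwarz and (5), for large $m$,
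$$\tau^2|J|^2\le\mathbb E_0\Big(\sum_{U\in J}\sigma_U\Delta_U\Big)^2\le L^k|J|+\tfrac12\tau^2|J|^2.$$
Hence $|J|\le2L^k/\tau^2$.

Fix the random choices of the algorithm and answer every query with $\mathbb E_0q$. Let $\hat z$ be its output, and add the query $\mathbf 1\{\hat z(x)\in y\}$. Since $2^{d^{c/5}}L^k/\tau^2=o(|\mathcal U|)$, all these answers are valid for a fraction $1-o(1)$ of the matrices in $\mathcal U$. For each such matrix,
$$\mathbb P_U(\hat z(X)=z(X))\le\mathbb P_U(\hat z(X)\in Y)\le\mathbb P_0(\hat z(X)\in Y)+\tau\le\frac1L+\frac{6(k+2)}{\sqrt L}+\tau.$$
The last step uses the independence of $X$ and $Y$ under $\mathbb P_0$. Averaging over the random choices and over $U$ proves the theorem. □

With unlimited computation, a number of scenarios nearly linear in $d$ suffices (Liu & Dietterich, 2014). Efficient statistical query algorithms need the accuracy of about $d^{(k-1)/2}$ scenarios, while Theorem 4(a) uses $O(d^k)$.

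## 6. Conclusion

When a linear threshold isolates a single correct record, and the supervision is complete and coherent of fixed order, gold alignments can be learned in polynomial time, however else the wrong candidates depend on the sentence. The dependence on $d$ is $d^{O(k)}$, which is optimal for statistical query algorithms up to the constant in the exponent. The method is therefore only realistic for small $k$, and we report no experiments.

We have not settled polynomial-time learnability for all ambiguity degrees between $1/k$ and $1$, for targets that merely have the highest score, or for sentences with several targets.
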